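# Tight Communication Bounds for Parallel Rectangular Matrix Multiplication Beyond Classical Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The known tight constants for the communication cost of parallel matrix multiplication concern the classical algorithm. We remove this restriction for sufficiently rectangular products. Let the dimensions be $m\ge n\ge k$, and let one copy of each matrix be spread evenly over $P$ processors. We prove a lower bound for all real algorithms that are continuously differentiable on some open set of inputs. Up to lower-order terms, it also holds for randomized algorithms over large finite fields with input-independent schedules.

For $P\le m/(n+k)$, the bound is exactly the cost of the classical 1D algorithm. When $Pn/m\to\infty$ and the matrices are large relative to $P$, we give a matching algorithm. The optimal cost is $(1+o(1))(2k\sqrt{mn/P}-k^2)$ words for $P\le mn/k^2$, and $(1+o(1))mn/P$ words in a subpolynomial range beyond. At $P=mn/k^2$ this is half the classical optimum.

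## 1 Introduction

A communication lower bound usually fixes the arithmetic operations and asks how well they can be scheduled. For classical matrix multiplication, Al Daas, Ballard, Grigori, Kumar, and Rouse [1] answer this question with tight constants. Their three cases correspond to 1D, 2D, and 3D processor grids. The answer leaves open how much of this communication is required by the product itself.

The main result of this paper determines that amount, with its leading constant, in most of the first two cases and at the start of the third. We allow any balanced distribution of the entries and assume nothing about which operations are performed or where. Over the reals we require local differentiability, so that one word cannot encode many. Throughout, let
$$r=\sqrt{mn/P},\qquad N=n/r=\sqrt{Pn/m}.$$
A square share of the largest matrix is $r\times r$, and $P\le mn/k^2$ means $k\le r$.

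Theorems 1 and 2 in §4 give lower bounds for all $m,n,k,P$. They show that the classical 1D algorithm is optimal for $P\le m/(n+k)$, exactly so over the reals. Theorem 3 in §5 assumes $N\to\infty$ and $\min\{r,k\}\ge P^{2/3}$, and shows that the optimal cost is
$$(1+o(1))\cdot\begin{cases}2rk-k^2&\text{if }k\le r,\\ r^2&\text{if }r\le k\le rN^{o(1)}.\end{cases}$$
In this range the classical 2D cost $2rk$ is asymptotically optimal exactly when $k=o(r)$. We do not determine the cost for square matrices.

The quantity $2rk-k^2$ is the dimension of the set of $r\times r$ matrices of rank $k$. The lower bound shows that this dimension must be paid for, whatever the shape of a processor's share and whether the largest matrix is an input or the output. The algorithm pays only this dimension, by combining a change of basis with fast rectangular multiplication. The change of basis uses division, and §6.2 shows that forbidding division can raise the cost by a factor of $4/3$.

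## 2 Related Work

### 2.1 Bounds for Fixed Algorithms

Memory-independent bounds for classical multiplication go back to Aggarwal, Chandra, and Snir [3] and to Irony, Toledo, and Tiskin [14]. Demmel et al. [12] identify the three rectangular cases, and Al Daas et al. [1] find their constants. Ballard et al. [5] give a memory-independent bound for Strassen's algorithm.

### 2.2 Bounds for Unrestricted Algorithms

Abelson [2] introduces the differentiable model and bounds the traffic between two processors by the rank of a mixed Hessian. Savage [20] bounds the traffic across a bisection for matrix multiplication. Cai and Zhu [8] determine its two-party information complexity over finite fields when each party holds one factor.

The closest result is due to Gupta, Suomela, and Vahidi [13]. For $m=n=P$, with the largest matrix as the output, they prove a bound of $\Omega(\min\{k\sqrt n,n\})$ for deterministic algorithms with any balanced distribution. Our bounds cover all shapes and processor counts, including the case of a large input. Table 1 compares the results.

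| | $P\le \frac m{n+k}$ | $\frac mn\ll P\le\frac{mn}{k^2}$ | $\frac{mn}{k^2}\le P\le\frac{mn}{k^2}N^{o(1)}$ |
|---|---|---|---|
| Classical [1] | $(1-\frac1P)nk$ | $2rk$ | $3(r^2k)^{2/3}-r^2$ |
| Unrestricted, $m=n=P$, large output [13] | – | $\Omega(rk)$ | $\Omega(r^2)$ |
| Theorems 1–3 | $(1-\frac1P)nk$ | $2rk-k^2$ | $r^2$ |

*Table 1. Communication lower bounds. The last two columns give leading terms, and ours are attained under the hypotheses of Theorem 3.*

Our proofs adapt several known ideas: Abelson's second-derivative argument, the Fourier bound for inner products [11], and Jacobian rank counts from matrix completion [15]. Summing two-party information costs over the processors appears in work of Rosén and Urrutia [19]. Here we must do so without charging a word to both its sender and its receiver, since that would lose a factor of two.

### 2.3 Fast Parallel Algorithms

Layouts that make the encoding of a bilinear algorithm local are used by Ballard et al. [6]. Related algorithms for the congested clique appear in [9] and, for rectangular products, in [18]. We combine this approach with the rank bound of Brockett and Dobkin [7] and with an exact interpolative decomposition [10].

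## 3 Preliminaries

### 3.1 Parallel Computation Model

We use the bandwidth cost in the model of [1]. The processors are fully connected, and local memory and computation are unlimited. In one step, each processor may send one word and receive one word, where a word is a field element. The *cost* is the number of steps. If processor $p$ receives $W_p$ words, the cost is at least $\frac1P\sum_pW_p$.

Call the three matrices $L$ ($m\times n$), $U$ ($m\times k$), and $V$ ($n\times k$). Up to transposition, the task is one of
$$L=UV^T,\qquad U=LV,\qquad V=L^TU.$$
We write the last two as $Y=LX$, transposing $L$ if necessary.

A *layout* assigns each entry of each matrix to one processor, which holds it initially or must output it. The layout is *$\lambda$-balanced* if no processor owns more than a fraction $\lambda/P$ of any matrix. For a matrix $M$, let $M_p$ denote the entries owned by $p$ and $M_{-p}$ the rest. Let $S_p$ be the set of positions of $L_p$, and let $s_p,z_p,w_p$ be the sizes of $L_p,U_p,V_p$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

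**Real algorithms.** An algorithm is *smooth* if the following hold on some nonempty open set of inputs:

- it is correct and follows one communication schedule;
- every word or output a processor produces is a $C^1$ function of its inputs and the words it has received.

This covers classical and Strassen-like algorithms, as well as algorithms that divide or pivot.

**Finite fields.** Over $\mathbb F_q$ we allow arbitrary local functions and shared randomness. Here $W_p$ may be any number such that, for each outcome of the coins, the record of what $p$ receives takes at most $q^{W_p}$ values. If the schedule is independent of the input, the cost is such a number. Otherwise, an algorithm of cost $T$ admits $W_p=T\log_q(1+Pq)$.

### 3.2 Fundamental Results

Let $\tau_p$ be the record of all words sent or received by $p$, with their steps and partners. The following standard fact is proved by induction on the steps.

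**Lemma 1 (Rectangle property [16]).** *Run a deterministic algorithm on a product set of inputs. The inputs with $\tau_p=\tau$ form a product $\mathcal A_p(\tau)\times\mathcal B_p(\tau)$ of inputs of $p$ and inputs of the other processors. On this set, the outputs of $p$ depend only on the first factor, and all other outputs depend only on the second.*

The next lemma follows from König's edge-coloring theorem and from pipelining along a path.

**Lemma 2.** *A fixed exchange in which every processor sends at most $w$ words and receives at most $w$ words costs at most $w$. Broadcasting or summing a vector of $w$ words among $\pi$ processors costs at most $w+\pi$.*

Let $R(t,c)$ be the least $R$ for which there are linear forms $e_\rho,f_\rho,g_\rho$ with
$$\sum_{a,b\in[t]}\sum_{l\in[c]}\ell_{ab}\,x_{bl}\,z_{al}=\sum_{\rho=1}^Re_\rho(\ell)f_\rho(x)g_\rho(z).\tag{1}$$
This is the rank of multiplying a $t\times t$ matrix by a $t\times c$ matrix. It is at least $t^2$.

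**Lemma 3.** *As $t\to\infty$:*

- *(a) ([7]; see [17, §1] for this form.) In characteristic other than two, $R(t,c)=(1+o(1))t^2$ whenever $c=t^{o(1)}$.*
- *(b) ([17, Theorem 1.1].) Over any field, $R(t,\lfloor t^a\rfloor)=O(t^2)$ for fixed $0\le a<2/(5\log_25)\approx0.172$.*
- *(c) ([22, 4].) Over any field, $R(t,\lfloor\sqrt t\rfloor)=t^{2+o(1)}$.*

## 4 Main Lower Bound Result

### 4.1 Lower Bounds on Degrees of Freedom

The following lemma takes the place of the Loomis–Whitney inequality. It bounds the number of degrees of freedom in any set of entries of a rank-$k$ matrix.

**Lemma 4.** *Let $S\subseteq[m]\times[n]$ have size $s$. Declare $z$ entries of $U$ and $w$ entries of $V$ fixed, and call the others free. There are integers $G\ge0$ and $0\le b\le n$ with*
$$G\ge kb+\frac{k(s+z)}{b+k}-z-w\tag{2}$$
*such that the following hold.*

- *(a) Over $\mathbb R$, the Jacobian of $(UV^T)_S$ with respect to the free entries has rank at least $G$, for all $(U,V)$ outside a proper algebraic set.*
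- *(b) For uniform $U,V$ over $\mathbb F_q$, there is a function $g=g(U,V)\le G$ with $\mathbb E[G-g]\le G/q$ and*
$$\mathbb E\big[q^g\,\mathbf 1\{(UV^T)_S=\xi\}\mid\text{fixed entries}\big]\le1\quad\text{for every }\xi.$$

*Proof.* View $S$ as a bipartite graph whose vertices are the rows $U_i$ and $V_j$. Let $d(x)$ be the number of free entries of vertex $x$. We will order the vertices and give each vertex $x$ a set $E_x$ of at most $d(x)$ edges to earlier vertices.

Start with the order $V_1,\dots,V_n$. Give $U_i$ its first $\min\{\deg U_i,d(U_i)\}$ edges in this order. Insert $U_i$ after the last vertex of $V$ so used and before the next one, or at the front if it was given no edge. Call the edges not yet given out *late*. A late edge joins some $V_j$ to an earlier vertex. Give $V_j$ all its late edges if there are at most $d(V_j)$, and exactly $d(V_j)$ of them otherwise. Set $G=\sum_x|E_x|$.

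Let $I$ be the set of $i$ with $\deg U_i>d(U_i)$. Let $J$ be the set of $j$ with more than $d(V_j)$ late edges. Put $a=|I|$, $b=|J|$, and $G'=G-\sum_{j\in J}d(V_j)$. Then
$$G\ge G'+kb-w,\qquad G'\ge ka-z,\qquad s\le G'+ab.$$
The last inequality holds because an edge not counted by $G'$ is late and ends in $J$, so it lies in $I\times J$. The last two inequalities give
$$s+z\le(G'+z)(1+b/k).$$
Together with the first, this proves (2).

The entries of $UV^T$ indexed by $E_x$ depend only on $x$ and earlier vertices. They are affine in the free entries of $x$. The linear part is an $|E_x|\times d(x)$ matrix $M_x$ whose entries are distinct coordinates of earlier vertices.

For (a), the selected rows of the Jacobian are block triangular with diagonal blocks $M_x$. Each block generically has full row rank.

For (b), let $g=\sum_x\operatorname{rank}M_x$. A row of $M_x$ lies in the span of the preceding rows with probability at most $1/q$, so $\mathbb E[G-g]\le G/q$. Given the fixed entries and the earlier vertices, the entries indexed by $E_x$ take a prescribed value with probability at most $q^{-\operatorname{rank}M_x}$. Taking conditional expectations from the last vertex to the first proves the inequality. ∎

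### 4.2 Key Optimization Problem

We next minimize (2) over $b$.

**Lemma 5.** *For $x\ge0$, let $\Phi(x)$ be the minimum of $kb+kx/(b+k)$ over real $b\in[0,n]$. Then*
$$\Phi(x)=\begin{cases}nk+\dfrac{kx}{n+k}&\text{if }x\ge(n+k)^2,\\[2mm] 2k\sqrt x-k^2&\text{if }k^2\le x\le(n+k)^2,\\ x&\text{if }x\le k^2.\end{cases}$$
*If $x_1,\dots,x_P\in[0,\lambda\bar x]$ have mean $\bar x>0$, then $\frac1P\sum_p\Phi(x_p)\ge\Phi(\bar x)/\lambda$.*

*Proof.* The objective is convex in $b$, and its derivative is $k-kx/(b+k)^2$. The minimizer is therefore the point of $[0,n]$ nearest to $\sqrt x-k$, which gives the three cases.

As a minimum of increasing affine functions, $\Phi$ is concave and increasing. Since $\Phi(0)=0$,
$$\Phi(x_p)\ge\frac{x_p}{\lambda\bar x}\Phi(\lambda\bar x)\ge\frac{x_p}{\lambda\bar x}\Phi(\bar x).$$
Now average over $p$. ∎

Fix a $\lambda$-balanced layout. Let $G_p$ be given by Lemma 4 for $S=S_p$, with the entries owned by $p$ declared fixed. By Lemma 5,
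$$\frac1P\sum_pG_p\ \ge\ \Lambda:=\frac1\lambda\,\Phi\!\left(\frac{m(n+k)}P\right)-\frac{mk+nk}P.\tag{3}$$

### 4.3 Communication Lower Bound

**Theorem 1.** *For every layout, every smooth algorithm satisfies $\sum_pW_p\ge\sum_pG_p$. If the layout is $\lambda$-balanced, the cost is therefore at least $\Lambda$. For $\lambda=1$,*
$$\Lambda=\begin{cases}\left(1-\frac1P\right)nk&\text{if }P\le\frac m{n+k},\\[1mm] 2k\sqrt{\frac{m(n+k)}P}-k^2-\frac{mk+nk}P&\text{if }\frac m{n+k}\le P\le\frac{m(n+k)}{k^2},\\[1mm] \frac{mn-nk}P&\text{if }\frac{m(n+k)}{k^2}\le P.\end{cases}$$

*Proof.* Suppose first that $L=UV^T$ is the output. With the inputs of $p$ held fixed, $(UV^T)_{S_p}$ is a $C^1$ function of $W_p$ words. The chain rule and Lemma 4(a) give $W_p\ge G_p$.

Now consider $Y=LX$. Introduce an auxiliary matrix $Z$ with the shape and layout of $Y$, and apply Lemma 4 to $ZX^T$. We use dots for tangent vectors. For generic $(X,Z)$, each linear map
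$$J_p(\dot X,\dot Z)=(\dot ZX^T+Z\dot X^T)_{S_p},\qquad \dot X_p=0,\quad\dot Z_p=0,$$
has rank at least $G_p$. The rank of $d\tau_p$ is locally constant on an open dense set of inputs. We may therefore choose a base input $(L,X)$, a matrix $Z$, and an open box around $(L,X)$ such that $\operatorname{rank}J_p\ge G_p$ and $d\tau_p$ has constant rank on the box, for all $p$. All differentials below are taken at the base input.

Let $\mathrm{in}_p$ be the vector of words received by $p$. Define
$$K_p=\{\dot L\text{ supported on }S_p:\ d\tau_p(\dot L,0)=0\},$$
$$T_p=\{\dot X:\ \dot X_p=0,\text{ and }d\,\mathrm{in}_p(\dot L,\dot X)=0\text{ for some }\dot L\text{ with }\dot L_p=0\}.$$
Let $\kappa_p$ be the codimension of $K_p$ in $\mathbb R^{S_p}$, and let $\theta_p$ be the codimension of $T_p$ in $\{\dot X:\dot X_p=0\}$. Informally, $p$ reveals $\kappa_p$ dimensions of $L$ and learns $\theta_p$ dimensions of $X$.

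*Step 1: $\kappa_p+\theta_p\ge G_p$.* Take $v\in K_p$ and $\dot X\in T_p$, with $\dot L$ as in the definition of $T_p$. The direction $(\dot L,\dot X)$ changes neither the inputs of $p$ nor the words it receives, to first order. It thus lies in $\ker d\tau_p$, as does $(v,0)$.

By the constant rank theorem, both directions are tangent to curves in the level set $\mathcal A_p\times\mathcal B_p$ of $\tau_p$. Projecting gives curves $a(\sigma)\in\mathcal A_p$ and $b(\sigma')\in\mathcal B_p$ with these velocities. Let $Y(\sigma,\sigma')$ be the product at the input $(a(\sigma),b(\sigma'))$. By Lemma 1, $Y_p$ depends only on $\sigma$ and $Y_{-p}$ only on $\sigma'$.

Differentiating $Y_{-p}$ in $\sigma$ gives $(vX)_{-p}=0$. Bilinearity of the product gives
$$0=Y(\sigma,\sigma')-Y(\sigma,0)-Y(0,\sigma')+Y(0,0)=\sigma\sigma'\,(v\dot X+o(1)),$$
so $v\dot X=0$. Hence, whenever $\dot Z_p=0$,
$$\langle v,J_p(\dot X,\dot Z)\rangle=\langle vX,\dot Z\rangle+\langle v\dot X,Z\rangle=0.$$
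Thus $J_p$ maps a subspace of codimension $\theta_p$ into $K_p^\perp$, which has dimension $\kappa_p$. It follows that $G_p\le\operatorname{rank}J_p\le\kappa_p+\theta_p$.

*Step 2: $\sum_pW_p\ge\sum_p(\kappa_p+\theta_p)$.* Let $\nu_p$ be the rank of $d\,\mathrm{in}_p$ on the directions with $\dot L_p=0$ and $\dot X=0$. By the definition of $T_p$, its rank on the directions with $\dot L_p=0$ and $\dot X_p=0$ is $\nu_p+\theta_p$. So $W_p\ge\nu_p+\theta_p$, and it suffices to prove $\sum_p\nu_p\ge\sum_p\kappa_p$.

Set $\dot X=0$, and list the differentials of all words in time order, as linear forms in $\dot L$. We claim that the span of each initial segment has the form $\bigoplus_pH_p$, where $H_p$ consists of forms in $\dot L_p$ alone. Indeed, by the chain rule, the differential of a word sent by $u$ is a form $\varphi$ in $\dot L_u$ plus a combination of earlier differentials. Appending it replaces $H_u$ by $H_u+\mathbb R\varphi$.

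Call the word *new* if this enlarges $H_u$. A vector in $\mathbb R^{S_p}$ annihilated by the final $H_p$ is annihilated by every differential, so it lies in $K_p$. The number of new words is therefore $\sum_p\dim H_p\ge\sum_p\kappa_p$.

A new word sent from $u$ to $p\ne u$ remains independent of all earlier words after restriction to $\dot L_p=0$, because this restriction leaves $H_u$ and $\varphi$ unchanged. So $p$ receives at most $\nu_p$ new words. This proves $\sum_p\nu_p\ge\sum_p\kappa_p$.

The remaining statements follow from (3) and Lemma 5. ∎

Under divisibility assumptions, the classical algorithm of [1] costs $(1-1/P)nk$ for $P\le m/n$, and $2rk-(mk+nk)/P$ for $m/n\le P\le mn/k^2$.

**Corollary 1.** *Consider smooth algorithms with $1$-balanced layouts. For $P\le m/(n+k)$, none has cost below this classical cost. For $P\le mn/k^2$, none improves on it by more than $k^2$ words.*

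*Proof.* The first claim is the first case of Theorem 1. The rest of the range lies in its second case. If $P\ge m/n$, use $\sqrt{m(n+k)/P}\ge r$. If $m/(n+k)\le P\le m/n$, use $\sqrt{m(n+k)/P}\ge m/P\ge n$. ∎

### 4.4 Randomized Algorithms over Finite Fields

Over a finite field, no regularity assumption is needed.

**Theorem 2.** *Suppose an algorithm over $\mathbb F_q$ uses a $\lambda$-balanced layout and outputs the product of two uniformly random matrices with probability at least $\delta\ge1/q$. Then*
$$\frac1P\sum_pW_p\ge\left(1-\frac1{\delta q}\right)\Lambda-\frac5\delta.$$

*Proof.* Fix the coins so that the event $\mathcal E$ of a correct output has probability at least $\delta$. Logarithms are to base $q$, and $\eta=\log(1/\delta)\le1/\delta$. For a positive random variable $Q$, Jensen's inequality gives
$$\mathbb E[\log Q\mid\mathcal E]\le\log\mathbb EQ+\eta.\tag{4}$$

Consider first $Y=LX$. For a record $\tau$ and a matrix $X$, define
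$$\alpha_p=\Pr_{L_p}[(L_p,X_p)\in\mathcal A_p(\tau)],\qquad\beta_p=\Pr_{L_{-p}}[(L_{-p},X_{-p})\in\mathcal B_p(\tau)],\qquad\gamma_p=\mathbb E_{X_{-p}}\beta_p.$$
By Lemma 1, $\Pr[\tau_p=\tau\mid X]=\alpha_p\beta_p$ and $\Pr[\tau_p=\tau\mid X_p]=\alpha_p\gamma_p$. Evaluate these quantities at the actual record, and set
$$I_p=\log\frac{\beta_p}{\alpha_p\gamma_p}.$$
This is a function of $(\tau_p,X)$, and it plays the role of $\kappa_p+\theta_p$.

*Step 1: the total of the $I_p$.* Given the inputs of $p$, its record takes at most $q^{W_p}$ values, and the probability of each possible value is its $\gamma_p$. Hence $\mathbb E[1/\gamma_p]\le q^{W_p}$.

Fix $X$ and a possible global transcript $\Pi=(\tau_1,\dots,\tau_P)$. By induction on the steps, $\Pi$ occurs exactly when $(L_p,X_p)\in\mathcal A_p(\tau_p)$ for all $p$. Its probability is thus $\prod_p\alpha_p$, and
$$\mathbb E\Big[\prod_p\frac{\beta_p}{\alpha_p}\ \Big|\ X\Big]=\sum_\Pi\prod_p\beta_p.$$
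We claim that this sum is at most 1. Take independent uniform matrices $L^1,\dots,L^P$. The term for $\Pi$ is the probability that $(L^p_{-p},X_{-p})\in\mathcal B_p(\tau_p)$ for every $p$. These events are disjoint for distinct transcripts. Indeed, at the first step where two transcripts differ, what some processor $p$ receives is different. But this is determined by the other processors' inputs and the earlier part of $\tau_p$.

Applying (4) to each $1/\gamma_p$ and to $\prod_p\beta_p/\alpha_p$ gives
$$\sum_p\mathbb E[I_p\mid\mathcal E]\le\sum_pW_p+(P+1)\eta.\tag{5}$$

*Step 2: a single $I_p$.* Let $Z$ be an independent uniform matrix with the shape and layout of $Y$. Put $\xi=(ZX^T)_{S_p}$, and take $g$ from Lemma 4(b). Let $\psi$ be a nontrivial additive character of $\mathbb F_q$, and let $\hat Y$ be the algorithm's output. Given $(\tau_p,X_p,Z_p)$, define
$$\phi(\zeta)=\left|\mathbb E_{L_p}\,\psi\big(\langle L_p,\zeta\rangle-\langle Z_p,\hat Y_p\rangle\big)\right|,\qquad\zeta\in\mathbb F_q^{S_p},$$
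where $L_p$ is uniform subject to $(L_p,X_p)\in\mathcal A_p(\tau_p)$. Then $\phi\le1$, and Parseval's identity gives $\sum_\zeta\phi(\zeta)^2=1/\alpha_p$.

The indicator of $\mathcal E$ equals $\mathbb E_Z\,\psi(\langle Z,LX-\hat Y\rangle)$. Condition on $(\tau_p,X,Z,L_{-p})$. Then $I_p$ and $\hat Y_{-p}$ are fixed, $L_p$ has the distribution just described, and $\langle Z,LX\rangle$ equals $\langle L_p,\xi\rangle$ plus a constant. So for every real $y$,
$$\Pr[\mathcal E\text{ and }I_p\le y]\le\mathbb E\big[\mathbf 1\{I_p\le y\}\,\phi(\xi)\big].\tag{6}$$

Let $\Theta=\phi(\xi)^2q^{g-I_p}$. Summing over records $\tau$ with $\alpha_p>0$ and then using Lemma 4(b), we get
$$\mathbb E\Theta\le\mathbb E_{X,Z}\sum_\tau\alpha_p^2\gamma_p\,\phi(\xi)^2q^g\le\mathbb E_{X_p,Z_p}\sum_\tau\alpha_p^2\gamma_p\sum_\zeta\phi(\zeta)^2=\mathbb E_{X_p}\sum_\tau\alpha_p\gamma_p=1.$$

When $I_p\le y$, we have $\phi(\xi)\le\sqrt\Theta\,q^{(y-g)/2}$. Integrate (6) over $y\le G_p$, using this bound for $y\le g$ and $\phi\le1$ for $y>g$. This gives
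$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(G_p-I_p)_+\big]\le\frac2{\ln q}\,\mathbb E\sqrt\Theta+\mathbb E[G_p-g]\le3+\frac{G_p}q.\tag{7}$$
Thus $\mathbb E[I_p\mid\mathcal E]\ge(1-\frac1{\delta q})G_p-\frac3\delta$. Combining this with (5) and (3) proves the theorem for $Y=LX$.

For $L=UV^T$, let $\gamma_p$ be the probability of $\tau_p$ given the inputs of $p$, and set $I_p=-\log\gamma_p$. Then (5) follows from (4). Let $\xi=(UV^T)_{S_p}$, and let $\phi(\zeta)$ indicate that $p$ outputs $\zeta$. Inequality (6) is immediate. The inputs and record of $p$ determine its output, so Lemma 4(b) gives $\mathbb E\Theta\le\mathbb E\sum_\tau\gamma_p=1$. Hence (7) holds, and the proof ends as before. ∎

## 5 Optimal Parallel Algorithm

Arrange the processors in a $p_1\times p_2$ grid with $N=\min\{p_1,p_2\}$, and let processor $(i,j)$ own an $r\times r$ block $L_{ij}$. We assume no order between $p_1$ and $p_2$, so it suffices to treat $Y=LX$ and $L=ZX^T$. Split $X$ into $r\times k$ blocks $X_j$.

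The classical algorithm spends $rk$ words on each of the two thin matrices. For $k<r$, Algorithm 1 instead spends $(r-k)k$ words to shrink each block of $L$ to size $r\times k$. It then moves the shrunken blocks once, in encoded form, at a cost of about $rk$. The encoding makes the remaining traffic negligible.

**Algorithm 1.**

1. If $k<r$, factor each block as $X_j=F_jX_j'$. Here $X'_j$ consists of $k$ rows of $X_j$, and the $r\times k$ matrix $F_j$ has the identity in those rows. If $k\ge r$, set $F_j=I$ and $X'_j=X_j$.
2. If $k<r$, send the other $r-k$ rows of $F_j$, and the row permutation, to all processors in grid column $j$.
3. Let $X'$ be the stack of the $X_j'$.
   - To compute $Y=LX$, form $L'_{ij}=L_{ij}F_j$ locally, and compute $Y=L'X'$ by Lemma 7.
   - To compute $L=ZX^T$, compute $L'=ZX'^T$ by Lemma 7, and form $L_{ij}=L'_{ij}F_j^T$ locally.

Correctness follows from $X_j=F_jX'_j$.

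### 5.1 Cost Analysis

In this subsection, $N\to\infty$ and $\min\{r,k\}\ge P^{2/3}$. Note that $N\le\sqrt P$. The thin matrices may have any layout with $O(rk/N)$ entries per processor. This includes all $O(1)$-balanced layouts.

**Lemma 6.** *If $k<r$, Steps 1 and 2 can be performed on all inputs with a fixed schedule of cost $(r-k)k+o(rk)$. They leave $O(rk/N)$ entries of $X'$ on each processor.*

*Proof.* Let $\pi=\lfloor\sqrt N\rfloor$. Move $X_j$ to a block layout on a $\pi\times\pi$ subgrid formed from processors of grid column $j$. This costs $O(rk/N)$. All grid columns work simultaneously.

Keep one copy of $X_j$ and one working matrix, initially $X_j$. Before stage $l=1,\dots,k$, the first $l-1$ rows of the working matrix will be the first $l-1$ unit vectors. Stage $l$ does the following.

- If column $l$ is zero, put a 1 in position $(l,l)$.
- Find the first nonzero entry in column $l$. Swap its row with row $l$ in both matrices.
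- Scale column $l$ to make the pivot 1, and clear the rest of row $l$ by column operations.

The column space of the working matrix always contains that of the permuted copy. At the end, the top $k$ rows of the working matrix form the identity. The permuted copy therefore equals the working matrix times the top $k$ rows of that copy. This is the required factorization.

Finding and announcing a pivot costs $O(\pi^2\log r)$, allowing $O(\log r)$ words per index. The two rows involved are summed and rebroadcast along subgrid columns, with nonowners contributing zeros, so the schedule is fixed. The pivot column is broadcast along subgrid rows. By Lemma 2, all stages together cost
$$O\big(k(r/\pi+\pi^2\log r)\big)=o(rk),$$
since $\pi\to\infty$ and $\pi^2\le\sqrt P\le r^{3/4}$.

For Step 2, the $\pi^2$ processors take turns broadcasting their parts of the bottom $r-k$ rows. One of them also broadcasts the $k$ swaps. The cost is at most $(r-k)k+O(k\log r+\pi^2p_1)$, and $\pi^2p_1\le P=o(rk)$. ∎

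**Lemma 7.** *Let $L'$ have one $r\times h$ block on each processor, where $P^{2/3}\le h\le r$. Suppose $t\to\infty$, $t$ divides $r$ and $h$, $1\le c\le\sqrt t$, and $R=R(t,c)=o(N^2)$. Then each of $Y=L'X'$ and $L'=ZX'^T$ can be computed with a fixed schedule of cost*
$$\frac R{t^2}\left((1+o(1))\,rh+O\!\left(\frac{rk}c\right)\right).$$

*Proof.* Split the rows and columns of every local block into $t$ equal parts. Let $L'^{ab}$ consist of part $(a,b)$ of every local block. Split the rows of the thin matrices correspondingly. Split their columns into $c$ groups of size $\lceil k/c\rceil$, padding with zeros. Applying the forms in (1) to these blocks gives
$$Y^{al}=\sum_\rho g_{\rho,al}\;e_\rho(L')f_\rho(X'),\qquad L'^{ab}=\sum_\rho e_{\rho,ab}\;g_\rho(Z)f_\rho(X')^T,$$
for the two tasks respectively. Here $g_{\rho,al}$ and $e_{\rho,ab}$ are coefficients of the forms.

*Assigning the products.* In each of the $R$ products, the large matrix is a $p_1\times p_2$ array of pieces of size $(r/t)\times(h/t)$. Cut this array into tiles of at most $u\times u$ pieces, where
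$$u=\left\lceil\left(R^{-1/2}-N^{-1}\right)^{-1}\right\rceil=(1+o(1))\sqrt R.$$
Then $\lceil p_i/u\rceil\le p_i/\sqrt R$ for $i=1,2$, so there are at most $P$ tiles in all. Assign each tile to a different processor, called its *helper*. The helper performs the part of the product associated with that tile.

*The large matrix.* If $L'$ is an input, processor $(i,j)$ computes piece $(i,j)$ of every $e_\rho(L')$ from its own block and sends it to the helper. If $L'$ is the output, the pieces of $g_\rho(Z)f_\rho(X')^T$ travel in the opposite direction and are decoded locally. An owner transfers $Rrh/t^2$ words, and a helper transfers at most $u^2rh/t^2$. By Lemma 2, the cost is $(1+o(1))Rrh/t^2$.

*The thin matrices.* Group together the $tc$ entries that occupy the same position in the blocks $X'^{bl}$. Since $t\le N$ and $c\le P^{1/4}$, the number of groups is
$$\frac{p_2h}t\left\lceil\frac kc\right\rceil\ge\frac{hk}c\ge P.$$
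Distribute the groups evenly, at cost $O(rk/N)$. Each processor then has $O(hk/(tcp_1))$ groups.

For each group, its holder computes the $R$ encoded values and sends each to the $\lceil p_1/u\rceil\le p_1/\sqrt R$ helpers that need it. It sends $O(\sqrt R\,hk/(tc))$ words in all. A helper receives at most $(uh/t)\lceil k/c\rceil$ words, which is of the same order.

The other thin matrix is handled in the same way, with $r$ in place of $h$ and the grid dimensions exchanged. If it is the output $Y$, the words travel in reverse. The holder of each group sums the partial results, decodes them, and sends the entries to their owners.

Since $\sqrt R/t\le R/t^2$ and $c\le N$, all these exchanges cost $O((R/t^2)\,rk/c)$. ∎

### 5.2 Optimal Parameter Selection

We can now match the lower bound. Define
$$D=\begin{cases}2k\sqrt{mn/P}-k^2&\text{if }P\le mn/k^2,\\ mn/P&\text{if }P\ge mn/k^2.\end{cases}$$

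**Theorem 3.** *Consider a sequence of instances with $N=\sqrt{Pn/m}\to\infty$, $\min\{r,k\}\ge P^{2/3}$, and $k\le r\sqrt N$. Any of the three matrices may be the output. Let $W^*$ be the optimal cost, over $(1+o(1))$-balanced layouts, in either of these classes:*

- *smooth real algorithms;*
- *randomized algorithms over $\mathbb F_q$, with $q\to\infty$ odd, an input-independent schedule, and success probability at least a fixed $\delta>0$.*

*Then:*

- *(a) If $k\le rN^{o(1)}$, and in particular if $P\le mn/k^2$, then $W^*=(1+o(1))D$.*
- *(b) If $r\le k\le rN^{0.17}$, then $W^*=\Theta(D)$.*
- *(c) If $r\le k\le r\sqrt N$, then $(1-o(1))D\le W^*=O(N^\varepsilon D)$ for every fixed $\varepsilon>0$.*

*The lower bounds hold for every such layout. The upper bounds use a 2D block layout of $L$ and a deterministic algorithm that is correct on all inputs.*

*Proof.* Let $h=\min\{r,k\}$, so that $D=rh+(r-h)k$.

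For the lower bound, $r\le n$ gives $\Phi(m(n+k)/P)\ge\Phi(r^2)=D$. Also,
$$\frac{mk+nk}P\le\frac{2rk}N\le\frac{2rh}{\sqrt N}=o(D).$$
Thus $\Lambda\ge(1-o(1))D$. Since $D\to\infty$, Theorems 1 and 2 give $W^*\ge(1-o(1))D$.

For the upper bound, choose parameters as follows, taking $\varepsilon<1$. The last column comes from Lemma 3.

| Case | $t$ | $c$ | $R(t,c)/t^2$ |
|---|---|---|---|
| (a) | $\lceil\sqrt N\rceil$ | $\lceil(k/h)\ln N\rceil$ | $1+o(1)$ |
| (b) | $\lceil N^{0.995}\rceil$ | $\lfloor t^{0.171}\rfloor$ | $O(1)$ |
| (c) | $\lceil N^{1-\varepsilon}\rceil$ | $\lfloor\sqrt t\rfloor$ | $N^{o(1)}$ |

In every case $R(t,c)=o(N^2)$, and $c\le\sqrt t$ for large $N$.

To obtain divisibility, round $(1+3/N)r$ and $k$ up to multiples $\tilde r$ and $\tilde k$ of $t$. For large $N$ we have $\lceil m/\tilde r\rceil\le m/r$ and $\lceil n/\tilde r\rceil\le n/r$. The zero-padded matrix $L$ therefore has at most $P$ blocks of size $\tilde r\times\tilde r$, and we use one processor for each. Since $t\le\sqrt P=o(h)$, all parameters change by factors $1+o(1)$. The layout is $(1+o(1))$-balanced when the thin matrices are spread evenly.

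By Lemmas 6 and 7, Algorithm 1 costs at most
$$(r-h)k+\frac{R(t,c)}{t^2}\left((1+o(1))\,rh+O\!\left(\frac{rk}c\right)\right).$$
The quantity $rk/c$ is $o(rh)$ in case (a), $O(r^2)$ in case (b), and $O(N^{\varepsilon/2}r^2)$ in case (c). The three upper bounds follow. ∎

### 5.3 Examples

Under the hypotheses of Theorem 3(a), the leading costs in units of $mn/P$ depend only on $x=Pk^2/(mn)$.

| $x$ | $1/16$ | $1/4$ | $1$ | $8$ |
|---|---|---|---|---|
| Classical algorithm [1] | $1/2$ | $1$ | $2$ | $5$ |
| Optimum | $7/16$ | $3/4$ | $1$ | $1$ |

For $x\le1$, the optimum is a fraction $1-\sqrt x/2$ of the classical cost. For each fixed $x\ge1$, it equals the cost of moving the largest matrix once.

## 6 Conclusion

In the range of Theorem 3(a), the communication cost of matrix multiplication is, to leading order, the number of degrees of freedom in an $r\times r$ matrix of rank at most $k$.

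### 6.1 Comparison to Existing Results

The three cases of [1] behave differently once the algorithm is unrestricted. The first bound holds unchanged for $P\le m/(n+k)$. The second holds up to an additive $k^2$, and this term can be saved under the hypotheses of Theorem 3. The third can be beaten by an unbounded factor.

The proof in [13] makes input entries appear among one processor's outputs, and so relies on the largest matrix being the output. Our proofs also handle a large input. In that case a processor may have few outputs, and its traffic in both directions must be accounted for.

### 6.2 Division-Free Algorithms

Strassen [21] shows that divisions do not reduce the number of nonscalar operations needed for matrix multiplication over infinite fields. They do reduce communication. Call a real algorithm *polynomial* if its schedule is fixed and every word and output is a polynomial in the local data.

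**Proposition 1.** *Every polynomial algorithm for $L=UV^T$ satisfies*
$$W_p\ge\min\{s_p,\,2k\sqrt{s_p}\}-z_p-w_p.$$

*Proof.* Processor $p$ sees $W_p+z_p+w_p$ polynomials in $(U,V)$. Remove their constant terms. After an invertible linear change, $x$ of them have independent linear parts and the other $y$ have no linear part.

Each output is a polynomial in these quantities. As a function of $(U,V)$ it has no linear part, so none of the first $x$ quantities occurs in it as a term of degree one. Comparing terms of degree two, each output is a quadratic form in the $x$ linear parts plus a combination of the $y$ quadratic parts.

Hence there is a space $\mathcal M$ of matrices supported on $S_p$, of dimension at least $s_p-y$, such that $\langle M,UV^T\rangle$ is a quadratic form in the $x$ linear parts for every $M\in\mathcal M$. The partial derivatives of this form are the entries of $MV$ and $M^TU$. They lie in the span of the $x$ linear parts.

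Let the columns and rows of the matrices in $\mathcal M$ span spaces of dimensions $a$ and $b$. Then $x\ge k(a+b)$ and $ab\ge s_p-y$. If $y\le s_p$, concavity in $y$ gives
$$x+y\ge2k\sqrt{s_p-y}+y\ge\min\{s_p,\,2k\sqrt{s_p}\}.$$
If $y>s_p$, the conclusion is immediate. ∎

Take $r=2k$ in Theorem 3(a), with the largest matrix as the output. Averaging as in Lemma 5 shows that polynomial algorithms cost at least $(4-o(1))k^2$. This includes every fixed schedule of a classical or Strassen-like algorithm. Algorithm 1 costs $(3+o(1))k^2$.

### 6.3 Extensions

Two ranges remain open here. For $P=\Theta(m/n)$ with $m/(n+k)<P\le mn/k^2$, Corollary 1 leaves a gap of up to $k^2$ words, even when a classical grid fits. For $k$ beyond $r\sqrt N$, which includes square matrices, our lower bounds hold but we do not match them.

Algorithm 1 serves to establish the optimal bandwidth. Its lower-order terms vanish slowly, and we make no claim about its latency or numerical stability. It would be useful to know how much of the saving is available at practical processor counts.
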